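# A Short Proof that Finite, Complete and Proper Refinement Is Impossible under θ-Subsumption with a Binary Predicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement operators move a learning system from a clause to its specializations or generalizations. Van der Laag and Nienhuys-Cheng proved that, in a language with a predicate of arity at least two, no such operator for the set of all clauses ordered by *θ-subsumption* is at once *locally finite, complete and proper*. We give a short, self-contained proof of both the downward and the upward half of this theorem. Each half is one application of the pigeonhole principle. We need no reduced clauses, no infinite strict chains of clauses and no odd cycles. The same proof covers the spaces of Horn clauses and of definite clauses. Separately, for languages with finitely many predicate and function symbols, we reprove that locally finite and complete operators exist for the set of all clauses.

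## 1 Introduction

Systems for Inductive Logic Programming (ILP) look for clauses that fit a set of examples, by specializing clauses that are too general and generalizing clauses that are too specific. The usual measure of generality is *θ-subsumption*: $C$ θ-subsumes $D$ if $C\theta \subseteq D$ for some substitution $\theta$.

The possible moves are described by a *refinement operator*. One would like it to offer finitely many moves from each clause (*local finiteness*), to reach every proper specialization or generalization up to equivalence (*completeness*), and never to move to an equivalent clause (*properness*). The main theorem of van der Laag and Nienhuys-Cheng [4, Theorems 6 and 10] says that these demands conflict, in both directions, on the set of all clauses of any language with a predicate of arity at least two.

Their proof builds two infinite sequences of clauses. For each sequence it needs to know that the members are reduced, that they form a strict chain, and that no clause lies strictly between the whole chain and a fixed clause. We replace this by the answer to one question: how many literals must a proper refinement have if a given target is still to be reached from it? The following example shows how the question is answered in the downward case.

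*Example 1.* Take the clauses

$C = p(X,Y) \leftarrow p(X,X),\, p(Y,Y)$

$D = p(X,Y) \leftarrow p(X,X),\, p(Y,Y),\, p(X,U),\, p(U,V),\, p(V,Y)$.

Each body literal of $C$ has two equal arguments. For a substitution that maps $D$ into $C$, the three extra literals therefore act as equations $X=U$, $U=V$ and $V=Y$, while the head keeps $X$ and $Y$ apart. So no such substitution exists, and $D$ is a proper specialization of $C$.

As soon as one equation is dropped, the others can be satisfied. Without $p(U,V)$, for instance, $\{U/X, V/Y\}$ maps $D$ onto $C$. Hence a proper specialization of $C$ that θ-subsumes $D$ must have literals that map onto all three equations. With $n$ equations it needs at least $n$ literals, and no finite set of refinements of $C$ can provide this for every $n$.

This is the whole idea of the downward half. There, a short clause cannot be mapped *onto* a long path. In the upward half, a large complete graph cannot be mapped *one-to-one* into a short clause.

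**Related work.** Refinement operators go back to Shapiro [9]. The closest earlier work is [4], and we take two ideas from it. One is to generalize the literal $p(Z,Z)$ by complete graphs. Our upward half is a shortening of that argument. The other, from the proof of its Lemma 9, is that the image of a short clause misses some literal of a long one. Our downward half applies this idea to different clauses. The clauses of [4] contain cycles of length $3^n$, and the proof that they form a strict chain of proper specializations relies on a reducedness lemma that is stated there without proof. For our clauses, properness is a string of equalities.

Later accounts [5, 8] express the obstruction in terms of infinite chains and sets of covers. As far as we know, they retain the complete graphs and odd cycles. Our Lemma 1 is the elementary observation behind all these formulations.

Similar obstructions are known for conjunctive queries. Ten Cate and Dalmau [1] study *frontiers*, which are finite complete sets of proper generalizations. Their Theorem 3.7 derives from the theory of homomorphism dualities a characterization of the queries that have one. The recent counterexamples for specialization in [2, Example 3.10] and [3, Example 4.10] rest, like that of [4], on two-colourability. The example that we use instead, a path of equalities between two points that must differ, is folklore in constraint satisfaction; see [7] for the general theory of such obstructions. We have not seen it applied to refinement operators. None of the results just cited is used in our proofs.

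**Outline of the article.** Section 2 fixes the terminology. Section 3 contains the entire proof of the nonexistence theorem. Section 4, which that proof does not need, shows that the conflict disappears when properness is given up. Section 5 concludes.

## 2 Notation and Definitions

### 2.1 Notation

We work in a first order language $\mathcal{L}$ with infinitely many variables. A *clause* is a finite set of literals, and $|C|$ is the number of literals in $C$. Reading clauses as sequences would change nothing in Section 3, because θ-subsumption ignores order and repetition. The *definite clause* $\{A, \neg A_1, \ldots, \neg A_m\}$ is written $A \leftarrow A_1, \ldots, A_m$. A clause is *function-free* if all arguments of its literals are variables.

For a substitution $\theta$ we put $C\theta = \{L\theta \mid L \in C\}$. Note that $|C\theta| \le |C|$.

### 2.2 Definitions

For clauses $C$ and $D$ we write

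- $C \succeq D$ if $C\theta \subseteq D$ for some substitution $\theta$;
- $C \sim D$ if $C \succeq D$ and $D \succeq C$;
- $C \succ D$ if $C \succeq D$ and $D \not\succeq C$.

The relation $\succeq$ is reflexive, and it is transitive because substitutions compose. Let $S$ be a set of clauses, the *search space*. The following notions are those of [4].

- $S$ is *unrestricted* if it consists of all clauses of $\mathcal{L}$.
- A *downward refinement operator* $\rho$ for $S$ assigns to each $C \in S$ a set $\rho(C) \subseteq S$ such that $C \succeq E$ for all $E \in \rho(C)$.
- $\rho$ is *locally finite* if every $\rho(C)$ is finite and computable.
- $\rho$ is *proper* if $C \succ E$ whenever $E \in \rho(C)$.
- $\rho$ is *complete* if for all $C, D \in S$ with $C \succ D$ there are clauses $C = E_0, E_1, \ldots, E_k$, with $k \ge 1$, such that $E_i \in \rho(E_{i-1})$ for $1 \le i \le k$ and $E_k \sim D$.

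An *upward refinement operator* $\delta$ and its properties are defined by reversing $\succeq$ and $\succ$.

## 3 Complete and Proper Refinement

In this section $\mathcal{L}$ has a predicate symbol $p$ of arity at least two. Its other predicate and function symbols are arbitrary. If the arity of $p$ exceeds two, we let $p(s,t)$ abbreviate $p(s,t,\ldots,t)$, and all proofs apply word for word.

### 3.1 A Condition for Nonexistence

We only ever look at the first step of a sequence of refinements.

**Lemma 1.** *Let $S$ be a search space and let $C, D \in S$.*

1. *If $\rho$ is a complete and proper downward refinement operator for $S$ and $C \succ D$, then $C \succ E \succeq D$ for some $E \in \rho(C)$.*
2. *If $\delta$ is a complete and proper upward refinement operator for $S$ and $D \succ C$, then $D \succeq E \succ C$ for some $E \in \delta(C)$.*

*Proof.* In the first case, completeness and properness give $C \succ E_1 \succeq \cdots \succeq E_k \sim D$ with $E_1 \in \rho(C)$. Take $E = E_1$. For the second case, reverse the ordering. □

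It remains to find, in each direction, one starting clause and a family of targets that force $E$ to be arbitrarily long.

### 3.2 Nonexistence for Upward Refinement

For $n \ge 1$ and distinct variables $X, Y, Z, Z_0, \ldots, Z_n$, define

$B = p(X,Y) \leftarrow p(Z,Z)$

$U_n = \{p(X,Y)\} \cup \{\neg p(Z_i,Z_j) \mid 0 \le i < j \le n\}$.

The head $p(X,Y)$ serves only to make these clauses definite.

**Lemma 2.** *$U_n \succ B$. Moreover, if $E$ is any clause with $U_n \succeq E$ and $|E| < n$, then $B \succeq E$.*

*Proof.* Replacing every $Z_i$ by $Z$ shows that $U_n \succeq B$. Since $U_n$ has no literal of the form $\neg p(t,t)$, we have $B \not\succeq U_n$.

Let $U_n\theta \subseteq E$ and $|E| < n$. Two of the $n$ literals $\neg p(Z_0,Z_1), \ldots, \neg p(Z_0,Z_n)$ have the same image under $\theta$. So $Z_i\theta$ and $Z_j\theta$ are the same term $t$ for some $i < j$. Then $E$ contains $\neg p(Z_i,Z_j)\theta = \neg p(t,t)$ as well as $p(X,Y)\theta$. These two literals form an instance of $B$. □

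**Theorem 3.** *Let $\mathcal{L}$ have a predicate of arity at least two. Let $S$ be the unrestricted search space, or any search space that contains all function-free definite clauses of $\mathcal{L}$. Under θ-subsumption, no upward refinement operator for $S$ is locally finite, complete and proper.*

*Proof.* Let $\delta$ be complete and proper, and let $n \ge 1$. Since $U_n \succ B$, Lemma 1 gives an $E \in \delta(B)$ with $U_n \succeq E \succ B$. By Lemma 2, $|E| \ge n$. As $n$ is arbitrary, $\delta(B)$ is infinite. □

### 3.3 Nonexistence for Downward Refinement

For $n \ge 1$ and distinct variables $X = X_0, X_1, \ldots, X_n = Y$, define

$C = p(X,Y) \leftarrow p(X,X),\, p(Y,Y)$

$D_n = C \cup \{\neg p(X_{i-1},X_i) \mid 1 \le i \le n\}$.

We call the $n$ added literals *links*.

**Lemma 4.** *$C \succ D_n$. Moreover, if $E$ is any clause with $E \succeq D_n$ and $|E| < n$, then $E \succeq C$.*

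*Proof.* We have $C \succeq D_n$ because $C \subseteq D_n$. Suppose that $D_n\tau \subseteq C$. The head must map to the head, so $X\tau = X$ and $Y\tau = Y$. Each link must map to $\neg p(X,X)$ or $\neg p(Y,Y)$, so
$$X = X_0\tau = X_1\tau = \cdots = X_n\tau = Y.$$
This is false, and hence $C \succ D_n$.

Let $E\theta \subseteq D_n$ and $|E| < n$. Then some link $\neg p(X_{i-1},X_i)$ is not in $E\theta$. Let $\sigma$ send $X_0, \ldots, X_{i-1}$ to $X$ and $X_i, \ldots, X_n$ to $Y$. It fixes the literals of $C$, and it maps every other link to $\neg p(X,X)$ or $\neg p(Y,Y)$. Thus $E\theta\sigma \subseteq C$. □

**Theorem 5.** *Let $\mathcal{L}$ have a predicate of arity at least two. Let $S$ be the unrestricted search space, or any search space that contains all function-free definite clauses of $\mathcal{L}$. Under θ-subsumption, no downward refinement operator for $S$ is locally finite, complete and proper.*

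*Proof.* Let $\rho$ be complete and proper, and let $n \ge 1$. Since $C \succ D_n$, Lemma 1 gives an $E \in \rho(C)$ with $C \succ E \succeq D_n$. By Lemma 4, $|E| \ge n$. As $n$ is arbitrary, $\rho(C)$ is infinite. □

For unrestricted $S$, Theorems 3 and 5 are Theorems 6 and 10 of [4]. This completes the proof of the main theorem.

## 4 Complete Refinement without Properness

Locally finite and complete operators were constructed by Laird [6] for downward refinement and in [4] for upward refinement. Both are built from small syntactic changes to a clause. If only existence is wanted, a crude construction handles the two directions together. It combines a bound on clause size, as in [9], with the observation of [4] that a clause can be prepared for refinement by adding redundant literals. We make no claim here about the particular operators of [4, 6].

Assume, as in [4], that $\mathcal{L}$ has finitely many predicate and function symbols, and list its variables as $V_1, V_2, \ldots$ The *size* $\|C\|$ of a clause $C$ is the number of occurrences of predicate symbols, function symbols (including constants) and variables in it. Let $S_k$ be the set of clauses of size at most $k$ whose variables are among $V_1, \ldots, V_k$. This set is finite and computable, and it contains a renaming of every clause of size at most $k$.

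Fix a number $a$ that bounds the size of every function-free literal and of every clause whose predicates all have arity zero.

**Refinement operators $\rho_a$ and $\delta_a$.** For any clause $C$, put
$$\rho_a(C) = \{E \in S_{\|C\|+a} \mid C \succeq E\}, \qquad \delta_a(C) = \{E \in S_{\|C\|+a} \mid E \succeq C\}.$$

**Proposition 6.** *If $\mathcal{L}$ has finitely many predicate and function symbols, then $\rho_a$ and $\delta_a$ are locally finite and complete for the unrestricted search space ordered by θ-subsumption.*

*Proof. Local finiteness.* Each $S_k$ is finite and computable. θ-Subsumption is decidable, by trying the finitely many ways to match the literals of one clause with literals of the other.

*Completeness.* Let $C \succ D$ (downward case) or $D \succ C$ (upward case). If all predicates in $D$ have arity zero, then $D \in S_a$, and $D$ is reached in one step.

Otherwise, choose a literal $L \in D$ with at least one argument. Put $C_0 = C$. Obtain $C_{i+1}$ from $C_i$ by adding a literal with the predicate and sign of $L$ whose arguments are distinct new variables. Then $\|C_i\| < \|C_{i+1}\| \le \|C_i\| + a$.

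- In the downward case, let $C\theta \subseteq D$. Then $C_i \succeq C_{i+1}$ by inclusion. Also $C_i \succeq D$: apply $\theta$ to the variables of $C$ and map each added literal to $L$.
- In the upward case, let $D\theta \subseteq C$. Then $D \succeq C_i$ because $C \subseteq C_i$. Also $C_{i+1} \succeq C_i$: map the last added literal to $L\theta \in C$.

Choose $m$ with $\|C_m\| \ge \|D\|$. Every step of the sequence $C_0, C_1, \ldots, C_m, D$ goes in the required direction and increases the size by at most $a$. Replace each clause $E$ after the first by a renaming in $S_{\|E\|}$. This affects neither size nor θ-subsumption, so we obtain a sequence of refinement steps from $C$ to a clause equivalent to $D$. □

## 5 Conclusions and Future Research

We have derived the nonexistence theorem of [4], for every language with a predicate of arity at least two, by counting literals. The targets $U_n$ and $D_n$ are never compared with one another and are never shown to be reduced. Nor do we examine the form of the intermediate clause $E$, which is why function symbols and further predicates need no attention. Computability plays no part either: a complete and proper operator must return arbitrarily long clauses already for one definite clause, of two literals in the upward case and three in the downward case.

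The downward proof works in every search space that contains $C$ and all $D_n$, and the upward proof in every one that contains $B$ and all $U_n$. A language bias that is meant to allow locally finite, complete and proper refinement must therefore exclude some of these clauses. It would be useful to know, for the biases used in practice, when equally simple families of clauses decide the question.
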